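# A short convergence proof for gap function descent in quasi-equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elementary proof is given of the convergence theorem for the descent method of Bigi and Passacantando for quasi-equilibrium problems. The assumptions are the original ones: smooth data that are convex in the second variable, the Slater condition, a convex feasible region that the constraint map sends into itself, strict ∇-monotonicity of the equilibrium bifunction and active ∇-monotonicity of the constraints. Under them the method either stops at a solution or generates a sequence whose cluster points are all solutions. The proof compares two values of the gap function by translating one minimizer. It needs no Lagrange multipliers, Lipschitz estimates or nonsmooth calculus. The same comparison also gives the characterization of stationary points under its original assumptions.

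## 1. Introduction

When the choices available to an agent depend on the state of the whole system, the feasible set of an equilibrium model moves with the unknown. This happens in abstract economies [2] and in impulse control [3]. A common format for finite-dimensional models of this kind is the *quasi-equilibrium problem*

$$\text{find } x^*\in C(x^*)\quad\text{s.t.}\quad f(x^*,y)\ge 0\quad\forall y\in C(x^*),\tag{QEP}$$

where $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ vanishes on the diagonal and $C:\mathbb R^n\rightrightarrows\mathbb R^n$ is a set-valued map. Quasi-variational inequalities and generalized Nash equilibrium problems are particular cases.

Gap functions turn such problems into minimization problems. If $C$ is constant and the data are smooth, the regularized gap function is smooth and descent methods are classical (see [7, 14], and [1, 13] for recent developments). If $C$ moves, differentiability may fail (see [8, 16] for quasi-variational inequalities). Bigi and Passacantando [4] found a monotonicity condition on the constraints under which a descent method converges nonetheless [4, Theorem 6].

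Their proof, the only one known to us, has four stages:

1. Continuity of the inner minimizer is drawn from the theory of point-to-set maps [12].
2. Saddle points of the Lagrangian and local boundedness of the multipliers [11] show that the gap function is locally Lipschitz.
3. Closedness of the multiplier map gives a bound on the Clarke directional derivative, whose sign is found through the multiplier rule.
4. The nonsmooth mean value theorem and the upper semicontinuity of that derivative [6] handle the line search.

The second stage and the bound in the third could be quoted from general sensitivity theory [9], but this only moves the work elsewhere.

This paper proves the same theorem from elementary calculus and convexity. The monotonicity assumptions have a direct geometric meaning: if both entries of a pair $(x,y)$ are translated in the direction $x-y$, then to first order the inner objective decreases and no active constraint increases. A small tilt towards a Slater point makes all these inequalities strict, so they persist nearby. The minimizer at a trial point can therefore be carried back to a feasible point of the inner problem at the current iterate. This yields a decrease of the gap function that is uniform near any feasible non-solution, and convergence follows at once.

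The tools are classical. Tilting a direction into the feasible set is the device of feasible direction methods [17]. Estimating an optimal value by moving a minimizer along such a direction is standard in sensitivity analysis [5, 9, 10]. Excluding cluster points through a locally uniform decrease is Polak's scheme [15]. The contribution here is to apply them to the diagonal translation, backwards from the trial point, so that no derivative of the gap function is needed.

Section 2 recalls the gap function and proves the uniform decrease, and Section 3 deduces the convergence theorem. These two sections contain the whole proof and rely on no cited result. Section 4 is a complement that recovers the stationarity theorem [4, Theorem 5].

## 2. Gap functions

The setting is that of [4]. The constraint map is

$$C(x)=\{y\in\mathbb R^n:\ g_i(x,y)\le0,\ i=1,\dots,m\}.$$

The bifunctions $f,g_1,\dots,g_m$ are continuously differentiable on $\mathbb R^n\times\mathbb R^n$ and convex in $y$, and $f(x,x)=0$ for all $x$. The feasible region $X=\{x: x\in C(x)\}$ is closed. A *Slater point* of $C(x)$ is a point $p$ with $g_i(x,p)<0$ for all $i$. The set $D_S$ of those $x$ for which one exists is open.

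For a differentiable bifunction $G$, put

$$MG(x,y)=\langle\nabla_xG(x,y)+\nabla_yG(x,y),\,y-x\rangle .$$

The bifunction $f$ is *strictly ∇-monotone* on a set if $Mf(x,y)>0$ for all distinct $x,y$ in that set. The constraint $g_i$ satisfies the *active ∇-monotonicity condition* at $x$ if $Mg_i(x,y)\ge0$ whenever $y\in C(x)$ and $g_i(x,y)=0$.

Fix a continuously differentiable bifunction $h\ge0$, strongly convex in $y$ with modulus $\tau>0$, such that $h(x,x)=0$, $\nabla_yh(x,x)=0$ and $Mh\ge0$ everywhere. An example is $h(x,y)=\|y-x\|^2/2$. Put $F=f+h$. If $C(x)\neq\emptyset$, then $F(x,\cdot)$ has a unique minimizer $y(x)$ on $C(x)$. The gap function and the search direction are

$$\varphi(x)=-F(x,y(x)),\qquad d(x)=y(x)-x .$$

Every $x\in X$ satisfies

$$\varphi(x)\ge0,\qquad\text{and}\qquad x\text{ solves (QEP)}\iff d(x)=0. \tag{1}$$

Indeed, $x\in C(x)$ and $F(x,x)=0$ give the inequality. If $x$ is a solution, then $F(x,\cdot)\ge0$ on $C(x)$, so $y(x)=x$. Conversely, if $y(x)=x$, then convexity and optimality give $f(x,y)\ge\langle\nabla_yf(x,x),y-x\rangle=\langle\nabla_yF(x,x),y-x\rangle\ge0$ for all $y\in C(x)$.

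### 2.1. Continuity and comparison

The first lemma is well known (see [12] and [4, Theorem 2]). Strong convexity allows a direct proof.

**LEMMA 1.** *The map $x\mapsto y(x)$ is continuous on $D_S$.*

PROOF. Let $x^k\to\bar x\in D_S$ and let $p$ be any Slater point of $C(\bar x)$. For large $k$ we have $p\in C(x^k)$, hence

$$0\ge F(x^k,y(x^k))-F(x^k,p)\ge\langle\nabla_yF(x^k,p),y(x^k)-p\rangle+\tfrac\tau2\|y(x^k)-p\|^2 .$$

Thus $\{y(x^k)\}$ is bounded, and each of its cluster points $q$ satisfies $q\in C(\bar x)$ and $F(\bar x,q)\le F(\bar x,p)$. This holds for every Slater point, in particular for $(1-\varepsilon)y(\bar x)+\varepsilon p$ with $0<\varepsilon\le1$. Letting $\varepsilon\downarrow0$ shows that $q$ is a minimizer, so $q=y(\bar x)$. □

Given $\bar x\in D_S$, write

$$\bar z=(\bar x,y(\bar x)),\qquad \bar d=d(\bar x),\qquad I=\{i: g_i(\bar z)=0\}.$$

Call a direction $e\in\mathbb R^n\times\mathbb R^n$ *inward* if $\langle\nabla g_i(\bar z),e\rangle<0$ for all $i\in I$.

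**LEMMA 2.** *Let $\bar x\in D_S$, let $e=(\bar v,u)$ be inward and let $r>\langle\nabla F(\bar z),e\rangle$. Then*

$$\varphi(x+tv)\ge\varphi(x)-rt$$

*for all $(x,v,t)$ close enough to $(\bar x,\bar v,0)$ with $t\ge0$.*

PROOF. Put $z=(x,y(x))$ and $z'=z+t(v,u)$. By Lemma 1, both points tend to $\bar z$ as $(x,v,t)\to(\bar x,\bar v,0)$. Hence, for $(x,v,t)$ close enough to this limit, every point $\zeta$ of the segment $[z,z']$ satisfies

$$g_i(\zeta)<0\ \ (i\notin I),\qquad\langle\nabla g_i(\zeta),(v,u)\rangle<0\ \ (i\in I),\qquad\langle\nabla F(\zeta),(v,u)\rangle<r .$$

Therefore $g_i(z')<0$ for $i\notin I$ and $g_i(z')\le g_i(z)\le0$ for $i\in I$. This means that $y(x)+tu\in C(x+tv)$, and so

$$-\varphi(x+tv)\le F(z')\le F(z)+rt=-\varphi(x)+rt.\qquad\square$$

### 2.2. Descent directions

Lemma 2 bounds $\varphi$ from below at the end of a step. To obtain descent, it is applied to the reversed step.

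**LEMMA 3.** *Suppose $\bar x\in X\cap D_S$ does not solve (QEP), $f$ is strictly ∇-monotone on $C(\bar x)$ and every $g_i$ satisfies the active ∇-monotonicity condition at $\bar x$. Then there is $c>0$ such that*

$$\varphi(x+tv)\le\varphi(x)-ct \tag{2}$$

*for all $(x,v,t)$ close enough to $(\bar x,\bar d,0)$ with $t\ge0$.*

PROOF. Let $p$ be a Slater point of $C(\bar x)$ and put $w=p-y(\bar x)$. By convexity,

$$\langle\nabla_yg_i(\bar z),w\rangle\le g_i(\bar x,p)<0\qquad(i\in I). \tag{3}$$

The points $\bar x$ and $y(\bar x)$ lie in $C(\bar x)$ and are distinct by (1), so $MF(\bar z)\ge Mf(\bar z)>0$. Hence, for small enough $\varepsilon>0$ and $c>0$, the direction $e=(-\bar d,\,-\bar d+\varepsilon w)$ satisfies

$$\begin{aligned}
\langle\nabla g_i(\bar z),e\rangle&=-Mg_i(\bar z)+\varepsilon\langle\nabla_yg_i(\bar z),w\rangle<0\qquad(i\in I),\\
\langle\nabla F(\bar z),e\rangle&=-MF(\bar z)+\varepsilon\langle\nabla_yF(\bar z),w\rangle<-c .
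\end{aligned}$$

Apply Lemma 2 with $r=-c$ to the triple $(x+tv,-v,t)$, which is close to $(\bar x,-\bar d,0)$. It gives $\varphi(x)\ge\varphi(x+tv)+ct$. □

## 3. Descent algorithm

The method of [4] backtracks along $d(x)$.

**Algorithm**

0. Take $\beta,\gamma\in(0,1)$ and $x^0\in X$, and put $k=0$.
1. Compute $d^k=d(x^k)$. Stop if $d^k=0$.
2. Let $t_k$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ such that $\varphi(x^k+td^k)-\varphi(x^k)\le-\beta t^2\|d^k\|$.
3. Put $x^{k+1}=x^k+t_kd^k$, increase $k$ by one and return to Step 1.

The following statement is [4, Theorem 6].

**THEOREM 1.** *Let $X$ be convex, with $X\subseteq D_S$ and $C(x)\subseteq X$ for all $x\in X$. Let $f$ be strictly ∇-monotone on $X$, and let every $g_i$ satisfy the active ∇-monotonicity condition at each point of $X$. Then the algorithm is well defined. Either it stops at a solution of (QEP) after finitely many iterations, or every cluster point of $\{x^k\}$ solves (QEP).*

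PROOF. If $x\in X$, the segment $[x,y(x)]$ lies in $X$. Hence all iterates belong to $X$, and by (1) the algorithm stops exactly when it meets a solution.

Let $\bar x\in X$ be any point that is not a solution. By Lemma 3 and the continuity of $d$, there are a neighbourhood $U$ of $\bar x$ and one small stepsize $\bar t\in\{1,\gamma,\gamma^2,\dots\}$ such that all $x\in U$ satisfy

$$\varphi(x+\bar t\,d(x))-\varphi(x)\le-c\,\bar t\le-\beta\,\bar t^{\,2}\|d(x)\|,\qquad\|d(x)\|\ge\|\bar d\|/2>0 .$$

Thus, whenever $x^k\in U$, Step 2 ends with $t_k\ge\bar t$, and

$$\varphi(x^{k+1})\le\varphi(x^k)-\beta\,\bar t^{\,2}\|\bar d\|/2. \tag{4}$$

The choice $\bar x=x^k$ shows that every line search is finite. The values $\varphi(x^k)$ are decreasing and non-negative, so for a fixed $\bar x$ inequality (4) holds for only finitely many $k$. Hence $\bar x$ is not a cluster point. Since $X$ is closed, every cluster point lies in $X$ and is therefore a solution. □

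**REMARK 1.** It is noted in [4] that linear equality constraints may be added, a Slater point being required to satisfy them exactly. The proof above covers this variant of Theorem 1 too. Let the equalities be $By=b(x)$, with $B$ a fixed matrix and $b$ continuous. For $x\in X$ they read $B(y-x)=0$.

In Lemma 1, take $x^k,\bar x\in X$ and compare $y(x^k)$ with $p+x^k-\bar x$, which lies in $C(x^k)$ for large $k$. This gives continuity relative to $X$. Inequality (2) is used only for $x\in X$, $v=d(x)$ and $t\le1$, in which case $x'=x+td(x)\in X$. The comparison point in its proof is $\tilde y=y(x')+t(-\bar d+\varepsilon w)$. It satisfies the equalities at $x$, because

$$\tilde y-x=d(x')+t\,(d(x)-\bar d+\varepsilon w)\in\ker B .$$

Nothing else changes.

## 4. Stationary points

Derivatives of $\varphi$ played no role above, but the stationarity theorem of [4] is stated through them. Let $\varphi'(x;v)$ be the one-sided directional derivative, and let

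$$\varphi^\circ(x;v)=\limsup_{x'\to x,\ t\downarrow0}\frac{\varphi(x'+tv)-\varphi(x')}{t}$$

be the Clarke derivative. The Bouligand cone $T(X,x)$ consists of the limits of sequences $v^k$ such that $x+t_kv^k\in X$ for some $t_k\downarrow0$.

The existence of $\varphi'$ is classical (see [11]). Lemma 2 already provides half of the proof.

**LEMMA 4.** *For $\bar x\in D_S$ and $v\in\mathbb R^n$, the number*

$$\rho(v)=\sup\{-\langle\nabla F(\bar z),(v,u)\rangle:\ u\in\mathbb R^n,\ (v,u)\text{ is inward}\}$$

*is finite, and $[\varphi(\bar x+t_kv^k)-\varphi(\bar x)]/t_k\to\rho(v)$ whenever $v^k\to v$ and $t_k\downarrow0$. In particular, $\varphi'(\bar x;v)=\rho(v)$.*

PROOF. Take $w$ as in (3), which needs only the Slater condition. The direction $(v,sw)$ is inward for large $s$, so $\rho>-\infty$ everywhere. Let $x^k\to\bar x$, $v^k\to v$ and $t_k\downarrow0$. Lemma 2, applied to each step and to its reverse, gives

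$$\rho(v)\le\liminf_k\frac{\varphi(x^k+t_kv^k)-\varphi(x^k)}{t_k}\le\limsup_k\frac{\varphi(x^k+t_kv^k)-\varphi(x^k)}{t_k}\le-\rho(-v). \tag{5}$$

Thus $\rho$ is finite. It remains to bound the upper limit by $\rho(v)$ when $x^k=\bar x$.

Put $y^k=y(\bar x+t_kv^k)$ and $u^k=(y^k-y(\bar x))/t_k$, and let $G$ be $F$ or one of the $g_i$. The mean value theorem in the first variable, Lemma 1 and convexity in the second variable give

$$\begin{aligned}
\frac{G(\bar x+t_kv^k,y^k)-G(\bar z)}{t_k}&=\langle\nabla_xG(\bar z),v\rangle+o(1)+\frac{G(\bar x,y^k)-G(\bar z)}{t_k}\\
&\ge\langle\nabla G(\bar z),(v,u^k)\rangle+o(1).
\end{aligned}$$

For $G=g_i$ with $i\in I$, the left-hand side is non-positive. Hence, by (3), for each fixed $\varepsilon>0$ the direction $(v,u^k+\varepsilon w)$ is inward for large $k$. The choice $G=F$ now yields

$$\frac{\varphi(\bar x+t_kv^k)-\varphi(\bar x)}{t_k}\le-\langle\nabla F(\bar z),(v,u^k)\rangle+o(1)\le\rho(v)+\varepsilon\langle\nabla_yF(\bar z),w\rangle+o(1).$$

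Let $k\to\infty$ and then $\varepsilon\downarrow0$. □

The following statement is [4, Theorem 5].

**THEOREM 2.** *Let $\bar x\in X\cap D_S$ satisfy $d(\bar x)\in T(X,\bar x)$. Let $f$ be strictly ∇-monotone on $C(\bar x)$, and let every $g_i$ satisfy the active ∇-monotonicity condition at $\bar x$. Then these conditions are equivalent:*

*a) $\bar x$ solves (QEP);*

*b) $\varphi'(\bar x;v)\ge0$ for all $v\in T(X,\bar x)$;*

*c) $\varphi^\circ(\bar x;v)\ge0$ for all $v\in T(X,\bar x)$.*

PROOF. By (1), a solution has $\varphi(\bar x)=0$ and minimizes $\varphi$ on $X$, so a) implies b) by Lemma 4. Since $\varphi^\circ\ge\varphi'$, b) implies c). If a) fails, then (2) gives $\varphi^\circ(\bar x;\bar d)\le-c<0$, so c) fails. □

**REMARK 2.** The remaining smoothness statements of [4, Theorem 3] also follow at any $\bar x\in D_S$. If $\varphi$ were not Lipschitz near $\bar x$, the quotients in (5) would be unbounded for some $x^k\to\bar x$, $t_k\downarrow0$ and convergent unit vectors $v^k$, which is impossible. Moreover, by (3) the strict inequalities in the definition of $\rho$ may be replaced by weak ones. Linear programming duality and (5) then give

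$$\varphi'(\bar x;v)=\min_{\lambda\in\Lambda}\langle a_\lambda,v\rangle,\qquad\varphi^\circ(\bar x;v)\le-\rho(-v)=\max_{\lambda\in\Lambda}\langle a_\lambda,v\rangle,$$

where $a_\lambda=-\nabla_xF(\bar z)-\sum_{i\in I}\lambda_i\nabla_xg_i(\bar z)$ and $\Lambda=\{\lambda\in\mathbb R_+^I:\ \nabla_yF(\bar z)+\sum_{i\in I}\lambda_i\nabla_yg_i(\bar z)=0\}$.

## 5. Conclusions

The convergence theorem of [4] has been proved under its original assumptions from the continuity of the inner minimizer and one explicit direction, $(-\bar d,-\bar d+\varepsilon w)$. A single uniform decrease estimate gives both the finiteness of the line search and the optimality of cluster points. As in [4], the theorem does not assert that cluster points exist.

The convexity of $X$ and the inclusion $C(x)\subseteq X$ serve only to keep the iterates and their minimizers in $X$. It would be interesting to see whether the same translation can be combined with a penalty term to treat methods whose iterates leave the feasible region.
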